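# A Short Proof of Order Optimality for Block Preconditioners of Implicit Runge–Kutta and Runge–Kutta–Nyström Methods with Weakly Positive Definite Coefficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Clines, Howle, and Long (2022, arXiv:2206.08991), which extends work of Mardal, Nilssen, and Staff (2007, *SIAM J. Sci. Comput.* v. 29, pp. 361–375). The theorem concerns the stage equations for $u_t=-\mathcal Ku+g$ and $u_{tt}=-\mathcal Ku+g$, with $\mathcal Ku=-\nabla\cdot(\alpha\nabla u)+\beta u$, $\alpha>0$, and $\beta\ge0$. It states that if the Butcher matrix $A$ is weakly positive definite, then the stage operator and its inverse are bounded in timestep-weighted energy norms, uniformly in the timestep. Our proof diagonalizes a symmetric form on the finite-dimensional span of the stage functions, and reads the whole theorem from the resulting identity. It uses only that $A$ has no eigenvalue in $(-\infty,0]$, and it needs neither a multiplier matrix nor any spectral theory of $\mathcal K$. The constants are explicit, and they are the best timestep-independent constants whenever $\mathcal K$ has a positive eigenvalue. For conforming finite elements, order optimality follows for every preconditioner obtained by replacing $A$ with another matrix that satisfies the same eigenvalue condition.

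## 1. Introduction

Each step of an implicit Runge–Kutta (IRK) or Runge–Kutta–Nyström (IRKN) method requires the solution of a system that couples all the stages. A preconditioner for this system is called order optimal if the preconditioned condition number has a bound that involves neither the timestep $h_t$ nor the mesh size $h$. In [6], Mardal *et al.* established this property for block diagonal preconditioners and parabolic equations. In [2], Clines *et al.* extended the analysis to hyperbolic equations and to a class of preconditioners designed to include the LD and DU preconditioners of Rana *et al.* [9]. Their main result, [2, Theorem 3.1], bounds the stage operator and its inverse uniformly in $h_t$ when the Butcher matrix $A$ is weakly positive definite.

The proof in [2], patterned on [6], checks the three conditions of the Babuška–Aziz theorem [1] by three separate computations. One uses a multiplier $C$ such that $C$ and $CA$ are positive definite, and another uses a multiplier for $A^T$. The latter is obtained from a theorem of Nilssen [7], proved by Schur decomposition and induction, which says that a multiplier exists exactly when the matrix has no eigenvalue in $(-\infty,0]$. If $C$ is given, the argument can be shortened, because weighting the equations by $C$ makes them coercive. Henríquez *et al.* [4] use a weighting of this kind, with a diagonal multiplier whose existence they assume. However, what one checks for a given method is its spectrum, as is done in [2], and the passage from the spectrum to $C$ is again Nilssen's theorem.

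A second line of work diagonalizes the discretized spatial operator, which splits the stage system into small blocks. Gander and Outrata [3] and Outrata and Rani [8] use this reduction to study the spectra of preconditioned matrices. Carried over directly to the continuous problem, it would call for the spectral theorem for the spatial operator, or for a compact embedding and an eigenfunction expansion.

In this paper, we prove the theorem with neither a multiplier nor infinite-dimensional spectral theory. The splitting into blocks is the one used in [3, 8]. What we add is the observation that it need only be performed on the span of the finitely many functions appearing in the estimate at hand, whether or not that span is invariant under the spatial operator. On such a span the principal axis theorem for symmetric matrices is enough, and every block is a convex combination of $A$ and the identity. Compactness of $[0,1]$ then gives uniformity in $h_t$.

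The setting is that of [2]. The domain $\Omega\subset\mathbb R^d$ is bounded and polygonal, and its boundary has a Dirichlet part $\partial\Omega_D$ and a Neumann part $\partial\Omega_N$, either of which may be empty. Given coefficients $\alpha>0$ and $\beta\ge0$ on $\Omega$, put
$$\mathcal Ku:=-\nabla\cdot(\alpha\nabla u)+\beta u .$$
For $\mu\in\{1,2\}$ the equation is
$$\frac{\partial^\mu u}{\partial t^\mu}=-\mathcal Ku+g\quad\text{in }\Omega,\ t>0, \tag{1.1}$$
with homogeneous boundary conditions and $\mu$ initial conditions. It is advanced by an IRK method if $\mu=1$ and by an IRKN method if $\mu=2$.

Section 2 fixes the spaces and the stage operator. Section 3 states the theorem and deduces order optimality, section 4 examines the sharpness of the constants, and section 5 concludes. The theorem is proved in Appendix A, and Appendix B spells out its hypothesis for the usual preconditioners.

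## 2. Time and space discretization

All spaces are real, and bold symbols denote $s$-tuples, where $s$ is the number of stages. We write $|x|$ for the Euclidean norm on $\mathbb R^s$, $\|\cdot\|_2$ for the induced matrix norm, and $I$ for the $s\times s$ identity. Define
$$\langle u,v\rangle_{L^2}:=\int_\Omega uv\,d\Omega,\qquad \langle u,v\rangle_{\mathcal K}:=\int_\Omega(\alpha\nabla u\cdot\nabla v+\beta uv)\,d\Omega .$$
Let $V$ be the space of finite-energy functions that vanish on $\partial\Omega_D$, with the inner product
$$\langle u,v\rangle_V:=\langle u,v\rangle_{L^2}+h_t^\mu\langle u,v\rangle_{\mathcal K}. \tag{2.1}$$
If $\alpha$, $1/\alpha$, and $\beta$ are bounded, this is the usual closed subspace of $H^1(\Omega)$. For other coefficients $V$ is understood to be completed in its norm, and both forms extend by continuity. Different timesteps give equivalent norms on the same space. We set $\mathbf V:=V^s$, with $\langle\mathbf u,\mathbf v\rangle_{\mathbf V}:=\sum_i\langle u_i,v_i\rangle_V$, and give $\mathbf V^*$ the dual norm.

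Only one property of this setting will be used:

**(H)** $V$ is a Hilbert space under (2.1), and the two forms on the right of (2.1) are symmetric and positive semidefinite.

In particular, the pure Neumann problem with $\beta=0$ needs no separate treatment.

### 2.1. The IRK and IRKN stage equations

Let $A=(a_{ij})\in\mathbb R^{s\times s}$ be the Butcher matrix. For both families of methods, the stage variables $\mathbf k=(k_1,\dots,k_s)$ satisfy
$$k_i+h_t^\mu\sum_{j=1}^s a_{ij}\mathcal Kk_j=f_i,\qquad i=1,\dots,s,$$
where $f_i$ depends on $g$ and on the previous step [2, section 2.1.2]. The weak form is $\mathcal A\mathbf k=\mathbf f$, where the stage operator $\mathcal A=I\otimes\mathcal I+h_t^\mu A\otimes\mathcal K:\mathbf V\to\mathbf V^*$ is defined by
$$(\mathcal A\mathbf u)(\mathbf v)=a(\mathbf u,\mathbf v):=\sum_{i=1}^s\langle u_i,v_i\rangle_{L^2}+h_t^\mu\sum_{i,j=1}^s a_{ij}\langle u_j,v_i\rangle_{\mathcal K}. \tag{2.2}$$

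A real matrix $C$, not necessarily symmetric, is *positive definite* if $x^TCx>0$ for all real $x\ne0$. The matrix $A$ is *weakly positive definite* if $C$ and $CA$ are positive definite for some $C$, or equivalently, if $A$ is a product of two positive definite matrices [6, 7]. A real eigenvalue $\lambda$ of such a matrix, with real eigenvector $x$, satisfies $\lambda=x^TCAx/x^TCx>0$. Thus weak positive definiteness implies that
$$A\text{ has no eigenvalue in }(-\infty,0]. \tag{2.3}$$
The converse is Nilssen's theorem, which we do not use.

### 2.2. Finite element discretization

Let $V_h\subset V$ be finite-dimensional, and give $\mathbf V_h:=V_h^s$ the norm of $\mathbf V$. Restricting both arguments of (2.2) to $\mathbf V_h$ defines $\mathcal A_h:\mathbf V_h\to\mathbf V_h^*$. In a basis of $V_h$ its matrix is
$$I\otimes M+h_t^\mu A\otimes F,$$
where $M$ and $F$ are the Gram matrices of $\langle\cdot,\cdot\rangle_{L^2}$ and $\langle\cdot,\cdot\rangle_{\mathcal K}$.

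## 3. Analysis of the stage equations and preconditioner

The stage operator is controlled by the line segment of $s\times s$ matrices
$$A_\theta:=(1-\theta)I+\theta A,\qquad 0\le\theta\le1 .$$

**Theorem 3.1.** *Let $h_t>0$ and $\mu\in\{1,2\}$, and let $V$ be the space of section 2 or any other space satisfying (H). Let $A\in\mathbb R^{s\times s}$ satisfy (2.3), as every weakly positive definite matrix does. Then $\mathcal A:\mathbf V\to\mathbf V^*$ is an isomorphism, and*
$$\|\mathcal A\|_{\mathcal L(\mathbf V,\mathbf V^*)}\le c_1:=\max(1,\|A\|_2),\qquad \|\mathcal A^{-1}\|_{\mathcal L(\mathbf V^*,\mathbf V)}\le c_2:=\max_{0\le\theta\le1}\|A_\theta^{-1}\|_2 .$$
*The constants $c_1$ and $c_2$ are finite and depend on $A$ alone.*

This contains [2, Theorem 3.1]. The proof is given in Appendix A.

To obtain a preconditioner, take a second matrix $P\in\mathbb R^{s\times s}$ with no eigenvalue in $(-\infty,0]$, and set
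$$\mathcal P:=I\otimes\mathcal I+h_t^\mu P\otimes\mathcal K .$$
Let $d_1,d_2$ be the constants that Theorem 3.1 assigns to $P$. In the operator norm on $\mathbf V$ we have $\|\mathcal P^{-1}\mathcal A\|\le d_2c_1$ and $\|\mathcal A^{-1}\mathcal P\|\le c_2d_1$, so
$$\kappa(\mathcal P^{-1}\mathcal A):=\|\mathcal P^{-1}\mathcal A\|\,\|\mathcal A^{-1}\mathcal P\|\le c_1c_2d_1d_2 . \tag{3.1}$$

The space $V_h$ also satisfies (H). The theorem therefore applies to $\mathcal A_h$ and to the corresponding restriction $\mathcal P_h$ of $\mathcal P$, with the same four constants. In the operator norm on $\mathbf V_h$ this gives
$$\kappa(\mathcal P_h^{-1}\mathcal A_h)\le c_1c_2d_1d_2 . \tag{3.2}$$
The right side depends only on $A$ and $P$. Hence the preconditioner is order optimal, and the bound is also uniform in $\alpha$, $\beta$, and $\Omega$.

## 4. Sharpness of the constants

Suppose that $\mathcal K$ has an eigenvalue $\lambda>0$, meaning that some nonzero $\psi\in V$ satisfies $\langle\psi,v\rangle_{\mathcal K}=\lambda\langle\psi,v\rangle_{L^2}$ for all $v\in V$. Put $\theta:=h_t^\mu\lambda/(1+h_t^\mu\lambda)$. By (2.1),
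$$\langle\psi,v\rangle_{L^2}=(1-\theta)\langle\psi,v\rangle_V,\qquad h_t^\mu\langle\psi,v\rangle_{\mathcal K}=\theta\langle\psi,v\rangle_V .$$
For any real matrix $A$ and any nonzero $x\in\mathbb R^s$, it follows that $a(x\psi,\mathbf v)=\langle(A_\theta x)\psi,\mathbf v\rangle_{\mathbf V}$ for all $\mathbf v\in\mathbf V$. Consequently
$$\frac{\|\mathcal A(x\psi)\|_{\mathbf V^*}}{\|x\psi\|_{\mathbf V}}=\frac{|A_\theta x|}{|x|}.$$

As $h_t$ runs through $(0,\infty)$, $\theta$ runs through $(0,1)$. If $\|\mathcal A\|\le c_1'$ and $\|\mathcal A^{-1}\|\le c_2'$ for every $h_t>0$, we therefore have
$$|x|/c_2'\le|A_\theta x|\le c_1'|x|$$
for $0<\theta<1$, and by continuity for $0\le\theta\le1$. Every $A_\theta$ is then nonsingular. This gives (2.3), since $A_\theta=\theta\,(A-(1-1/\theta)I)$ and $1-1/\theta$ covers $(-\infty,0]$ for $0<\theta\le1$. The same inequalities give $c_1'\ge c_1$ and $c_2'\ge c_2$. So when $\mathcal K$ has a positive eigenvalue, condition (2.3) is necessary for bounds that hold for all timesteps, and no smaller constants will do.

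## 5. Conclusions

On every finite-dimensional subspace of $V$, the stage form is an orthogonal direct sum of matrices lying on the segment from $I$ to $A$. The theorem of Clines *et al.* follows because that segment is compact and, under (2.3), contains no singular matrix. One argument covers the continuous problem and all its conforming discretizations, and it starts from the eigenvalue condition that is checked in practice.

The symmetry of $\langle\cdot,\cdot\rangle_{\mathcal K}$ is essential to the diagonalization, so advective terms are not covered here, just as they are not in [2]. The bounds (3.1) and (3.2) concern exactly applied preconditioners in the weighted energy norm, and they do not by themselves give a convergence rate for GMRES.

## Appendix A. Proof of Theorem 3.1

Unmarked norms are those of $\mathbf V$.

*Proof.* If some $A_\theta$ were singular, then $\theta>0$ and $1-1/\theta\le0$ would be an eigenvalue of $A$, contrary to (2.3). So $A_\theta^{-1}$ is continuous on $[0,1]$, and $c_2$ is finite. The triangle inequality gives $\|A_\theta\|_2\le c_1$.

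Let $W\subset V$ be any finite-dimensional subspace. By the principal axis theorem, $W$ has a $V$-orthonormal basis $\{\psi_\ell\}$ in which the symmetric form $h_t^\mu\langle\cdot,\cdot\rangle_{\mathcal K}$ is diagonal. In view of (2.1),
$$h_t^\mu\langle\psi_\ell,\psi_m\rangle_{\mathcal K}=\theta_\ell\,\delta_{\ell m},\qquad \langle\psi_\ell,\psi_m\rangle_{L^2}=(1-\theta_\ell)\,\delta_{\ell m},$$
and $0\le\theta_\ell\le1$ because both forms are positive semidefinite. Write $\mathbf u,\mathbf v\in W^s$ as $\mathbf u=\sum_\ell x_\ell\psi_\ell$ and $\mathbf v=\sum_\ell y_\ell\psi_\ell$, with $x_\ell,y_\ell\in\mathbb R^s$. Then $\|\mathbf u\|^2=\sum_\ell|x_\ell|^2$ and $\|\mathbf v\|^2=\sum_\ell|y_\ell|^2$, and (2.2) becomes
$$a(\mathbf u,\mathbf v)=\sum_\ell y_\ell^TA_{\theta_\ell}x_\ell . \tag{A.1}$$

Given $\mathbf u,\mathbf v\in\mathbf V$, let $W$ be the span of their components. By (A.1) and the Cauchy–Schwarz inequality, $|a(\mathbf u,\mathbf v)|\le c_1\|\mathbf u\|\|\mathbf v\|$. Thus $\|\mathcal A\|\le c_1$.

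Given $\mathbf u\in\mathbf V$, let $W$ be the span of its components and define $\mathbf v$ by $y_\ell:=A_{\theta_\ell}^{-T}x_\ell$. Then $\|\mathbf v\|\le c_2\|\mathbf u\|$, and (A.1) gives $a(\mathbf u,\mathbf v)=\|\mathbf u\|^2$. Hence
$$\|\mathbf u\|\le c_2\|\mathcal A\mathbf u\|_{\mathbf V^*}. \tag{A.2}$$

We finish with the standard closed range argument. By (A.2) and the completeness of $\mathbf V$, the bounded operator $\mathcal A$ is injective and has closed range. If the range were not all of $\mathbf V^*$, then, $\mathbf V$ being a Hilbert space, some $\mathbf v\ne\mathbf 0$ would satisfy $a(\mathbf u,\mathbf v)=0$ for every $\mathbf u$. But if $W$ is the span of the components of $\mathbf v$, the choice $x_\ell:=A_{\theta_\ell}^{-1}y_\ell$ in (A.1) gives $a(\mathbf u,\mathbf v)=\|\mathbf v\|^2>0$. So $\mathcal A$ is onto, and (A.2) says that $\|\mathcal A^{-1}\|\le c_2$. ∎

## Appendix B. The hypothesis for some specific preconditioners

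The five matrices $P$ considered in [2] are triangular, so each satisfies the eigenvalue condition exactly when its diagonal entries are positive. Provided that $A$ satisfies (2.3), the bounds (3.1) and (3.2) therefore hold in the following cases.

- **Jacobi, Gauss–Seidel, and upper triangular.** Here $P$ is the diagonal, lower triangular, or upper triangular part of $A$. The condition is $a_{ii}>0$ for all $i$.
- **LD and DU.** Here $P=LD$ or $P=DU$, where $A=LDU$ with $L$ and $U$ unit triangular. The $i$-th diagonal entry of $P$ is $\Delta_i/\Delta_{i-1}$, where $\Delta_i$ is the $i$-th leading principal minor of $A$ and $\Delta_0=1$. The condition is $\Delta_i>0$ for all $i$, which also ensures that the factorization exists.

These are conditions on the Butcher matrix alone, and we do not verify them here for particular methods. They were checked numerically in [2] for the methods tested there, and Hoffmann and de Swart [5] prove that the diagonal of $LD$ is positive for a large class of Runge–Kutta methods.
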